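\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{algorithm}{Algorithm}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\T}{\mathsf{T}}

\title{Computing the Whittle index exactly in near matrix multiplication time, uniformly in the costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Whittle index policy for restless bandits requires an index for every state of every arm. Akbarzadeh and Mahajan computed the indices of an indexable arm with $K$ states in $O(K^3)$ operations, and Gast, Gaujal and Khun lowered this to $O(K^{2.5286})$. We give a randomized, error-free algorithm that tests indexability and computes all indices exactly in $\Ot\bigl((K^\tau+K^2(1-\beta)^{-9})\log(2/\gamma)\bigr)$ expected operations. Here $O(K^\tau)$ is the cost of a matrix product, $\beta$ is the discount factor, and $\gamma$ is the smallest jump in the discounted number of activations as the penalty varies. The parameter $\gamma$ has a lower bound in terms of $\beta$ and the transition matrices alone. Hence the running time is bounded uniformly over all costs, however close the indices are to one another. For fixed $\beta$ the bound is $\Ot(K^\tau)$, with no further parameter, for every arm if $\beta<1/2$, for every arm with controlled restarts, and for every arm that meets the indexability conditions of Akbarzadeh and Mahajan with a fixed margin.
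\end{abstract}

\section{Introduction}

A restless bandit problem asks how to share a limited number of activations among Markov chains that keep moving whether or not they are activated. The problem is \textsc{pspace}-hard~\cite{PT}. The usual remedy is the policy of Whittle~\cite{Whittle}, which extends that of Gittins~\cite{Gittins}: each state of each arm receives an index, and the arms whose current indices are largest are activated. The index is defined only for arms that are \emph{indexable}. To use the policy one must therefore test this property and compute the indices.

Ni\~no-Mora's adaptive greedy algorithm computes the indices of arms that satisfy partial conservation laws~\cite{NM07}, and it has a cubic implementation~\cite{NM20}. Akbarzadeh and Mahajan~\cite{AM} extended it to all indexable arms, at a cost of $O(K^3)$ operations for $K$ states. They also gave several sufficient conditions for indexability. The best bound we know in the literature is $O(K^{2.5286})$, due to Gast, Gaujal and Khun~\cite{GGK}, and it includes a test of indexability. All these methods find the indices one at a time, by $K$ pivots each of which depends on the previous one.

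This paper makes three contributions. Write $H=1/(1-\beta)$, and let $O(K^\tau)$ be the cost of multiplying two $K\times K$ matrices.

The first is an exact algorithm for a \emph{balancing problem}: find a penalty at which the optimal number of activations crosses a prescribed range (Theorem~\ref{thm:balance}). Its running time is bounded independently of the costs and of the transition probabilities.

The second, and the main one, is a divide-and-conquer algorithm that splits the penalty axis at such points. It tests indexability and computes all Whittle indices exactly in
\[
 \Ot\bigl((K^\tau+H^9K^2)\log(2/\gamma)\bigr)
\]
expected operations (Theorem~\ref{thm:main}). The parameter $\gamma$, defined in~\eqref{eq:gamma}, is a difference of activation counts. Neither the size of the indices nor the distances between them enter the bound, and the polynomial in $H$ multiplies only the input size $K^2$.

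The third is a lower bound on $\gamma$ that does not involve the costs. For fixed $\beta$ it turns the running time into $\Ot(K^\tau)$ for classes of arms singled out in~\cite{AM} (Corollary~\ref{cor:special}). Up to logarithmic factors, this is the cost of evaluating a single policy by matrix inversion.

The improvement is not unconditional. If $H$ or $\log(1/\gamma)$ is a large enough power of $K$, the bound of~\cite{GGK} remains better.

\paragraph{Notation}
We write $\|\cdot\|$ for the maximum norm and $\|\cdot\|_2$ for the Euclidean norm. Inequalities between vectors hold coordinatewise, $e_i$ is a unit vector, and $\R^{\cE}$ is the space of vectors supported on $\cE$. An \emph{operation} is an arithmetic operation or comparison on real numbers, or a uniform draw from $[0,1]$. We fix any $\tau>2$ such that $n\times n$ matrices can be multiplied in $O(n^\tau)$ operations. The same bound then holds for inversion, and for LU factorization when the leading principal minors are nonzero~\cite{BH}. One may take $\tau=2.372$~\cite{ADV}, or any $\tau>9/4$ according to the preprint~\cite{OAI}. For a problem with $n$ states, $\Ot(\cdot)$ hides a fixed power of $\log(2nH)$.

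\section{Restless bandits: model and index}

\subsection{Restless bandit process}

Indices are computed arm by arm, so we consider one restless bandit process (RB). It has a state space $\cX$ of size $K\ge2$, a passive action $0$ and an active action $1$, transition matrices $P(0)$ and $P(1)$, costs $c(x,a)$, and a discount factor $\beta\in(0,1)$. When each activation is charged a penalty $\lambda\in\R$, the value function solves
\[
 V_\lambda(x)=\min_{a\in\{0,1\}}\Bigl\{c(x,a)+\lambda a+\beta\sum_yP_{xy}(a)V_\lambda(y)\Bigr\}.
\]
We follow the notation of~\cite{AM} but omit the normalizing factor $1-\beta$. A policy $g\colon\cX\to\{0,1\}$ has transition matrix $P^{(g)}$ and discounted cost $J^{(g)}_\lambda=D^{(g)}+\lambda N^{(g)}$. The vector $N^{(g)}=(I-\beta P^{(g)})^{-1}g$ counts discounted activations, and $0\le N^{(g)}\le H\one$. The policy that is passive exactly on $\cP\subseteq\cX$ is denoted by $\bar g^{(\cP)}$.

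\subsection{Indexability and the Whittle index}

The passive set $\Pi_\lambda$ consists of the states at which action $0$ is the only minimizer above.

\begin{definition}
An RB is \emph{indexable} if $\Pi_\lambda\subseteq\Pi_{\lambda'}$ whenever $\lambda\le\lambda'$. Its \emph{Whittle index} is then $w(x)=\inf\{\lambda:x\in\Pi_\lambda\}$.
\end{definition}

For $\cP\subseteq\cX$ and $g=\bar g^{(\cP)}$, define the following affine function of $\lambda$:
\[
 \Delta^{\cP}_\lambda(x)=c(x,0)-c(x,1)-\lambda+\beta\sum_y\bigl(P_{xy}(0)-P_{xy}(1)\bigr)J^{(g)}_\lambda(y).
\]
Since the Bellman equation has a unique solution,
\begin{equation}\label{eq:signs}
 \Pi_\lambda=\cP\iff \Delta^{\cP}_\lambda<0\text{ on }\cP\ \text{ and }\ \Delta^{\cP}_\lambda\ge0\text{ on }\cX\setminus\cP.
\end{equation}
Both $\Delta^{\emptyset}_\lambda$ and $\Delta^{\cX}_\lambda$ have slope $-\one$. So $\Pi_\lambda=\emptyset$ for all small enough $\lambda$, and $\Pi_\lambda=\cX$ for all large enough $\lambda$.

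\subsection{Breakpoints and jumps}

Each coordinate of $V_\lambda=\min_gJ^{(g)}_\lambda$ is concave and piecewise linear in $\lambda$. The \emph{jump} $\Gamma_\lambda\ge0$ is the left derivative of the vector $V_\lambda$ minus its right derivative. We call $\lambda$ a \emph{breakpoint} if $\Gamma_\lambda\ne0$, and put
\begin{equation}\label{eq:gamma}
 \gamma=\min\bigl(\{1\}\cup\{\|\Gamma_\lambda\|:\lambda\text{ is a breakpoint}\}\bigr).
\end{equation}
In an indexable RB every breakpoint is a Whittle index. Its jump is $N^{(g)}-N^{(h)}$, where $g$ and $h$ are the optimal policies just before and just after it.

\section{Exact solution of a balancing problem}

\subsection{Preliminary results}

We need a class of models that is closed under the elimination of states. A \emph{system} has $n$ states and $m\le2n$ \emph{rows}, and each state owns one or two rows. Row $i$, owned by $x(i)$, carries a vector $q_i\ge0$ in $\R^n$ whose entries sum to at most $\beta$. Let $A$ be the $m\times n$ matrix with rows $e_{x(i)}-q_i$. An RB is the system with rows $(x,a)$ and $q_{(x,a)}=\beta P_{x\cdot}(a)$. Its cost vector is $c+\lambda d$, where $d_{(x,a)}=a$.

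A set $\cE$ of eliminated rows is \emph{admissible} if every state owns a row outside $\cE$. For $f\in\R^m$, the value $V^{\cE}(f)$ is the unique $v$ such that
\[
 \min\{(f-Av)_i: i\notin\cE,\ x(i)=x\}=0\quad\text{for every state }x.
\]
The \emph{slack} $S^{\cE}(f)$ equals $f-Av$ outside $\cE$ and $0$ on $\cE$. It is nonnegative and has at most $n$ positive entries. We drop the superscript when $\cE=\emptyset$. Write $f\equiv_{\cE}f'$ if $f-f'\in A\R^n+\R^{\cE}$, and let $|f|_{\cE}=\min\{\|y\|_2:y\equiv_{\cE}f\}$. Note that $S^{\cE}(f)\equiv_{\cE}f$.

\begin{lemma}\label{lem:lip}
If $f-f'=Av+z+y$ with $z\in\R^{\cE}$, then
\[
 \|V^{\cE}(f)-V^{\cE}(f')-v\|\le H\|y\|,\qquad \|S^{\cE}(f)-S^{\cE}(f')\|\le2H\|y\|.
\]
If $S(f)$ is positive on $\cE$, then $V^{\cE}(f)=V(f)$.
\end{lemma}
\begin{proof}
Adding $Av+z$ to the cost adds $v$ to the value and does not change the slack. Adding $y$ changes the cost of each policy by at most $H\|y\|$. It therefore changes the slack by at most $(1+(1+\beta)H)\|y\|=2H\|y\|$. Under the last hypothesis, $V(f)$ satisfies the equation that defines $V^{\cE}(f)$.
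\end{proof}

\subsection{The balancing problem}

\begin{problem}\label{prob:balance}
We are given a system, vectors $c,d\in\R^m$ with $\|d\|\le18$, and a probability vector $b\in\R^n$. The concave function $\phi(\lambda)=b^\T V(c+\lambda d)$ is promised to have slope greater than $1$ somewhere and slope less than $-1$ somewhere. Find a point of
\[
 \cJ=\{\lambda:\phi'_-(\lambda)\ge-1,\ \phi'_+(\lambda)\le1\}.
\]
\end{problem}

The set $\cJ$ is a nonempty compact interval, possibly a single point. A point $\lambda$ lies to its left if and only if $\phi'_+(\lambda)>1$, and to its right if and only if $\phi'_-(\lambda)<-1$.

\begin{theorem}\label{thm:balance}
Each of the following tasks can be done without error in $\Ot(n^\tau+H^9n^2)$ expected operations.
\begin{itemize}
\item[a.] Given any $c,d,\lambda$, compute $V(c+\lambda d)$, its one-sided derivatives in $\lambda$, and the rows that have positive slack just before and just after $\lambda$.
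\item[b.] Solve Problem~\ref{prob:balance}.
\end{itemize}
\end{theorem}
The proof is in Appendices~\ref{app:tools} and~\ref{app:balance}.

\paragraph{Some remarks}
\begin{enumerate}
\item The algorithm eliminates rows in decreasing order of their slack at an \emph{unknown} point of $\cJ$. Each elimination sharpens the estimate of that point, which in turn exposes smaller slacks. The key estimate is that a batch of $t$ rows can be identified in $\Ot(H^9nt)$ operations.
\item Obtaining exact solutions by repeated approximation and elimination goes back to Tardos~\cite{Tardos} and, for Markov decision processes, to Ye~\cite{Ye}. The closest work is that of Graur, Sidford and Tu~\cite{GST}. They treat a fixed cost vector and use $\Ot(n)$ policy evaluations. We replace these evaluations by sketches, and we treat $\lambda$ as one of the unknowns.
\end{enumerate}

\section{A divide-and-conquer algorithm for the Whittle index}

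Call $(\lambda,\cP^-,\cP^+)$ a \emph{valid split} if $\cP^-\subseteq\cP^+$ and, for some $\epsilon>0$, the passive set of the RB equals $\cP^-$ on $(\lambda-\epsilon,\lambda]$ and $\cP^+$ on $(\lambda,\lambda+\epsilon)$. A \emph{gap} $(l,r,\cP,\cP')$ is an open interval $(l,r)$ together with sets $\cP\subseteq\cP'$ such that the passive set is $\cP$ just after $l$ and $\cP'$ just before $r$. Thus $(-\infty,\infty,\emptyset,\cX)$ is a gap. A gap is \emph{unresolved} if $\cR=\cP'\setminus\cP$ is nonempty. For such a gap put
\[
 g=\bar g^{(\cP)},\quad h=\bar g^{(\cP')},\quad \kappa=N^{(g)}-N^{(h)},\quad \Psi=\sum_{x\in\cR}\kappa(x)^p,\quad p=\lceil\log_2K\rceil+1.
\]

\begin{lemma}\label{lem:gap}
If $\cP=\cP'$, then $\Pi_\lambda=\cP$ on all of $(l,r)$. Otherwise $\kappa$ is the sum of the jumps in $(l,r)$, its maximum is attained in $\cR$, and $\gamma^p\le\Psi\le KH^p$.
\end{lemma}
\begin{proof}
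The first claim follows from~\eqref{eq:signs}, because $\Delta^{\cP}_\lambda$ is affine. Let $\cP\ne\cP'$. The slope of $V_\lambda$ is $N^{(g)}$ just after $l$ and $N^{(h)}$ just before $r$, so $\kappa$ is the sum of the jumps in between. If there were no breakpoint in $(l,r)$, then $g$ would be optimal throughout. This is impossible, since $g$ is active on $\cR$ and $\cR\subseteq\Pi_\lambda$ near $r$. Hence $\gamma\le\|\kappa\|\le H$. For $x\notin\cR$ the two policies agree at $x$, so $\kappa(x)\le\beta\|\kappa\|$. The maximum is therefore attained in $\cR$, and the bounds on $\Psi$ follow.
\end{proof}

\subsection{Splitting a gap}

The \emph{reduced system} of an unresolved gap is obtained by fixing the passive action on $\cP$, fixing the active action outside $\cP'$, and eliminating these states. In general, let $\cF$ be the states to be eliminated from a system and let $\cR$ be the others. Let $Q_{\cF\cF}$ and $Q_{\cF\cR}$ be the blocks formed by the vectors $q_i$ of the fixed rows, and let $c_{\cF},d_{\cF}$ be their costs. With $G=(I-Q_{\cF\cF})^{-1}\ge0$, each row $i$ owned by a state of $\cR$ gets the new data
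\[
 q_{i\cR}+q_{i\cF}GQ_{\cF\cR},\qquad c_i+q_{i\cF}Gc_{\cF},\qquad d_i+q_{i\cF}Gd_{\cF}.
\]
Since $GQ_{\cF\cR}\one\le\one$, the result is again a system. Each of its policies has the same cost on $\cR$ as its extension by the fixed actions. The reduced system of a subgap can be computed from that of the gap in $O(|\cR|^\tau)$ operations.

\begin{lemma}\label{lem:split}
From the reduced system of an unresolved gap with $|\cR|=n$, one can compute a point $\lambda\in(l,r)$ and sets $\cP\subseteq\cP^\pm\subseteq\cP'$ in $\Ot(n^\tau+H^9n^2)+O(np)$ expected operations, such that:
\begin{enumerate}
\item if the RB is indexable, then $(\lambda,\cP^-,\cP^+)$ is a valid split;
\item if the split is valid, then each of the gaps $(l,\lambda,\cP,\cP^-)$ and $(\lambda,r,\cP^+,\cP')$ is resolved or has potential at most $3\Psi/4$.
\end{enumerate}
\end{lemma}
\begin{proof}
Work in the reduced system, with data $A,c,d$, and restrict all state vectors to $\cR$. Two policy evaluations give $N^{(g)}$ and $\kappa$. Let $b$ be the probability vector proportional to $\kappa(x)^{p-1}$. By H\"older's inequality,
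\[
 \bar\kappa:=b^\T\kappa=\frac{\sum_x\kappa(x)^p}{\sum_x\kappa(x)^{p-1}}\ge n^{-1/p}\Psi^{1/p}\ge\frac{\|\kappa\|}2 .
\]
Define
\[
 \tilde d=\frac4{\bar\kappa}\Bigl(d-AN^{(g)}+\frac{\bar\kappa}2A\one\Bigr).
\]
The vector $d-AN^{(g)}$ is zero on active rows and equals $-A\kappa$ on passive rows. Its norm is at most $2\|\kappa\|\le4\bar\kappa$. As $\|A\one\|\le1$, we get $\|\tilde d\|\le18$.

Put $\mu=\lambda\bar\kappa/4$. Then $V(c+\mu\tilde d)=V(c+\lambda d)+\lambda(\bar\kappa\one/2-N^{(g)})$. Write $N^\pm$ for the one-sided derivatives of $V(c+\lambda d)$ in $\lambda$. The function $\phi(\mu)=b^\T V(c+\mu\tilde d)$ has
\[
 \phi'_\pm(\mu)=2-\frac4{\bar\kappa}\,b^\T(N^{(g)}-N^\pm).
\]
The policies $g$ and $h$ are optimal near $l$ and $r$, respectively, in the RB and hence in the reduced system. So the slope of $\phi$ is $2$ near $l$ and $-2$ near $r$. Theorem~\ref{thm:balance}b therefore gives $\lambda\in(l,r)$ with
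\begin{equation}\label{eq:balanced}
 b^\T(N^{(g)}-N^-)\le\tfrac34\bar\kappa,\qquad b^\T(N^+-N^{(h)})\le\tfrac34\bar\kappa.
\end{equation}
Let $\cP^-$ (respectively $\cP^+$) consist of $\cP$ and the states of $\cR$ whose active row has positive slack just before (respectively after) $\lambda$. Theorem~\ref{thm:balance}a computes these sets.

Suppose the RB is indexable. Its passive set then lies between $\cP$ and $\cP'$ on the whole gap, so the fixed actions are optimal there. The reduced system thus has the same slacks as the RB, and $\cP^\pm$ are the true passive sets on the two sides of $\lambda$. Continuity of the slacks gives $\Pi_\lambda\subseteq\cP^-$, and indexability gives $\cP^-\subseteq\Pi_\lambda\subseteq\cP^+$. This proves part 1.

Suppose the split is valid. The policies $\bar g^{(\cP^\pm)}$ are optimal on their sides of $\lambda$ in both models, so their activation counts on $\cR$ are $N^\pm$. Let $\kappa'$ be the vector of an unresolved subgap. Then $0\le\kappa'\le\kappa$ by Lemma~\ref{lem:gap}, and $b^\T\kappa'\le3\bar\kappa/4$ by~\eqref{eq:balanced}. Hence
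\[
 \sum_{x\in\cR}\kappa'(x)^p\le\sum_{x\in\cR}\kappa(x)^{p-1}\kappa'(x)\le\tfrac34\Psi.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:chain}
Given at most $K$ triples $(\lambda,\cP^-,\cP^+)$ whose sets form a chain under inclusion, one can decide in $O(K^\tau)$ operations whether all of them are valid splits.
\end{lemma}
The proof is in Appendix~\ref{app:chain}.

\subsection{The algorithm and its complexity}

\begin{algorithm}\label{alg:main}
Start from the gap $(-\infty,\infty,\emptyset,\cX)$. While some gap is unresolved, perform the following round.
\begin{enumerate}
\item Apply Lemma~\ref{lem:split} to every unresolved gap.
\item Check that $\cP^-\subseteq\cP^+$ in every new triple, and then apply Lemma~\ref{lem:chain}. If a check fails, return ``not indexable''.
\item For every new triple, set $w(x)=\lambda$ on $\cP^+\setminus\cP^-$, replace the gap by its two subgaps, and form the reduced systems of those that are unresolved.
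\end{enumerate}
Return ``indexable'' and $w$.
\end{algorithm}

\begin{theorem}\label{thm:main}
For every RB, Algorithm~\ref{alg:main} correctly decides indexability and, if the RB is indexable, returns its exact Whittle indices. It does not need to know $\gamma$. Its expected number of operations is
\[
 \Ot\bigl((K^\tau+H^9K^2)\log(2/\gamma)\bigr).
\]
\end{theorem}
\begin{proof}
By induction, the sets attached to the gaps increase from left to right. So the new triples of a round form a chain once the first check has passed, and the sets $\cR$ of different gaps are disjoint.

An indexable RB passes every check, by Lemma~\ref{lem:split}. Conversely, suppose all gaps become resolved. Lemma~\ref{lem:gap} and the validity of the splits then determine $\Pi_\lambda$ for every $\lambda$. It is increasing, and $x$ enters it immediately after the value assigned to $w(x)$.

Each round multiplies the largest potential of an unresolved gap by at most $3/4$. By Lemma~\ref{lem:gap}, the number of rounds is at most
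\[
 1+\log_{4/3}\bigl(K(H/\gamma)^p\bigr)=O\bigl(\log K\,\log(2H/\gamma)\bigr).
\]
The sizes $|\cR|$ in a round sum to at most $K$. Hence a round takes $\Ot(K^\tau+H^9K^2)$ expected operations.
\end{proof}

\paragraph{Some remarks}
\begin{enumerate}
\item A few very small jumps do no harm. Suppose the RB is indexable and the norms of its nonzero jumps lie in $\Lambda$ intervals of the form $[t,2t]$. In any unresolved gap, $\Psi^{1/p}$ lies between the largest jump norm in that gap and $2K$ times it. So $\Psi^{1/p}$ is confined to $\Lambda$ intervals of the form $[t,4Kt]$, and there are $O(\Lambda\log^2K)$ rounds. Thus $\Lambda$ may replace $\log(2/\gamma)$.
\item Recursion on nested solutions, with the settled part contracted, is familiar from parametric maximum flow~\cite{GGT}. Bisecting the slope of a convex function rather than its argument is one of the rules of the sandwich algorithm~\cite{Rote}. Here the slope is a vector, which is why $b$ is chosen anew in each gap.
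\end{enumerate}

\subsection{Discussion of earlier algorithms}

\begin{enumerate}
\item The algorithms of~\cite{AM,NM20} spend $O(K^2)$ operations per pivot. That of~\cite{GGK} delays the updates and recomputes a matrix every $t$ pivots. Its cost is of order at least $K^2t+K^3/t$, so its exponent is at least $5/2$ whatever the value of $\tau$. Recent data structures beat some conjectured limits for delayed updates~\cite{AVW,DS}, but we know of none that performs $K$ adaptive pivots at the cost of a matrix product.
\item Already with $\tau=2.372$, Theorem~\ref{thm:main} improves on $O(K^{2.5286})$ if $\beta$ is fixed and $\gamma\ge\exp(-K^{0.15})$. It also does so if $H\le K^{0.05}$ and $\gamma\ge K^{-O(1)}$.
\item Bisection on $\lambda$ needs more steps as the indices get closer, and the costs alone can make them arbitrarily close. For example, if $P(0)=P(1)=I$, then $w(x)=c(x,0)-c(x,1)$, whereas $\gamma=1$ for all costs.
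\item The earlier algorithms are deterministic and practical. Ours is randomized, and its advantage is asymptotic. As in~\cite{AM,GGK}, we count arithmetic operations and not bit operations.
\end{enumerate}

\section{Some special cases}

The \emph{marginal workload}~\cite{NM07} of state $x$ under policy $g$ is
\[
 W^{(g)}(x)=1+\beta\sum_y\bigl(P_{xy}(1)-P_{xy}(0)\bigr)N^{(g)}(y).
\]
Let $\gamma_0$ be the smallest nonzero value of $|W^{(g)}(x)|$ over all $g$ and $x$. It depends only on $\beta$, $P(0)$ and $P(1)$. The all-passive policy shows that $\gamma_0\le1$.

\begin{proposition}\label{prop:gamma}
For every cost function, $\gamma\ge\gamma_0/2$.
\end{proposition}
\begin{proof}
A nonzero jump has the form $N^{(g)}-N^{(h)}$. The policy evaluation equations give
\[
 \bigl[(I-\beta P^{(h)})(N^{(g)}-N^{(h)})\bigr](x)=\bigl(g(x)-h(x)\bigr)W^{(g)}(x).
\]
This vector is nonzero, so its norm is at least $\gamma_0$. Its norm is also at most $2\|N^{(g)}-N^{(h)}\|$.
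\end{proof}

With $\epsilon=0$, conditions a and b below are sufficient conditions for indexability from~\cite[Section 3.2]{AM}.

\begin{corollary}\label{cor:special}
Let $\epsilon\in(0,1]$, and suppose that one of the following holds:
\begin{itemize}
\item[a.] $\sum_y[\beta P_{zy}(1)-P_{xy}(1)]^+\le(1-\epsilon)(1-\beta)^2/\beta$ for all $x,z$;
\item[b.] $\sum_y[P_{xy}(0)-P_{xy}(1)]^+\le(1-\epsilon)(1-\beta)/\beta$ for all $x$.
\end{itemize}
Then, for every cost function, the Whittle indices can be computed exactly in $\Ot((K^\tau+H^9K^2)\log(2/\epsilon))$ expected operations. In particular, $\Ot(K^\tau)$ operations suffice for every RB with a fixed $\beta<1/2$. They also suffice, for any fixed $\beta<1$, for every RB with controlled restarts, that is, one in which all rows of $P(1)$ are equal.
\end{corollary}
\begin{proof}
Fix $g$, and write $N=N^{(g)}$ and $u=P(1)N$. If $N\ne0$, its maximum is attained at an active state. So in all cases $\|N\|\le1+\beta u(z)$ for some $z$. Under condition a,
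\[
 W^{(g)}(x)\ge1-\beta+\beta\bigl(u(x)-\beta u(z)\bigr)\ge1-\beta-\beta H\sum_y[\beta P_{zy}(1)-P_{xy}(1)]^+\ge\epsilon/H.
\]
Under condition b, $W^{(g)}(x)\ge1-\beta H\sum_y[P_{xy}(0)-P_{xy}(1)]^+\ge\epsilon$. Now apply Proposition~\ref{prop:gamma} and Theorem~\ref{thm:main}. Controlled restarts satisfy condition a with $\epsilon=1$. If $\beta<1/2$, condition b holds with $\epsilon=(1-2\beta)/(1-\beta)$.
\end{proof}

\section{Conclusion}

We have shown that splitting the penalty axis according to activation counts gives an indexability test and the exact Whittle indices within a bound that is uniform in the costs. For a fixed discount factor, this bound is the cost of a matrix product times a polylogarithm of $K$ and times $\log(2/\gamma)$. The last factor is constant for controlled restarts and for discount factors below $1/2$. We do not know whether it can be removed for all arms, or whether the dependence on $H$ can be made polylogarithmic.

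\appendix

\section{Two subroutines}\label{app:tools}

Fix a system, a vector $d$, and a failure probability $\eta\in(0,1/2)$ with $\log(1/\eta)=\Ot(1)$.

\subsection{A sketch of the residual cost}

Let $L$ be the least integer with $2^L>m$. A \emph{history} is a chain
\[
 \cE=\cE_0\supseteq\cE_1\supseteq\dots\supseteq\cE_L=\emptyset,\qquad |\cE\setminus\cE_j|<2^j\ \text{ for all }j,
\]
with $\cE$ admissible. Initially all the sets are empty. When $\cE$ is enlarged, we find the largest $j$ with $|\cE\setminus\cE_j|\ge2^j$ and set $\cE_0=\dots=\cE_j=\cE$. A given $j$ is selected at most $m/2^j$ times.

\begin{lemma}\label{lem:sketch}
There is a data structure, determined by a random seed and the current history, with the following properties.
\begin{enumerate}
\item Building it and maintaining it under all enlargements of $\cE$ takes $\Ot(n^\tau)$ operations.
\item Given $f\in\R^m$, it returns $\nu\in\R$ and $\sigma\ge0$. Given also $\epsilon>0$, it returns $\hat y\in\R^m$. The two steps take $\Ot(n)$ and $\Ot(n(1+\sigma^2/\epsilon^2))$ operations.
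\item Fix the history and $f$ independently of the seed. With probability at least $1-\eta$, the structure is well defined and there is $y\equiv_{\cE}f+\nu d$ such that, whatever $\epsilon$ is given,
\[
 \|y\|_2\le\sigma\le12\min_\mu|f+\mu d|_{\cE},\qquad\|\hat y-y\|\le\epsilon.
\]
\end{enumerate}
\end{lemma}

The construction combines sketched least squares~\cite{Sarlos} and coordinate estimates from a linear sketch~\cite{CCF} with rebuilding at dyadic scales~\cite{BS}. Storjohann and Yang~\cite{SY} use a related lazy representation for online inversion. We use the following standard fact~\cite{CW}. Let $0<\alpha,\eta'\le1/2$, and let $G$ have $k\ge C\alpha^{-2}(k_0+\log(1/\eta'))$ rows of independent uniform entries $\pm k^{-1/2}$, where $C$ is an absolute constant. For a fixed subspace of dimension at most $k_0$, with probability at least $1-\eta'$,
\[
 \bigl|\|Gu\|_2^2-\|u\|_2^2\bigr|\le\alpha\|u\|_2^2\quad\text{for all $u$ in the subspace}.
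\]
We call $\alpha$ the distortion, and we take $k$ to be a perfect square.

\begin{proof}
\emph{Construction.} The seed consists of independent matrices of this kind, with $\eta'=\eta/((m+2)(L+1))$:
\begin{itemize}
\item $G_j$ for $0\le j<L$, for dimension $2^{j+1}+2$ and distortion $1/(4L)$;
\item $\Phi_j$ for $0\le j\le L$, for dimension $2$ and distortion $2^{-j/2-1}$;
\item $G_*$, for dimension $2$ and distortion $1/2$.
\end{itemize}
Let $M_L$ be the orthogonal projector onto $(A\R^n)^\perp$. For $j<L$ let $\cT_j=\cE_j\setminus\cE_{j+1}$. Define $R_ju=u-z$, where $z\in\R^{\cT_j}$ minimizes $\|G_jM_{j+1}(u-z)\|_2$, and put $M_j=M_{j+1}R_j$. Explicitly, with $B=G_jM_{j+1}$ and with subscripts selecting columns,
\[
 R_j=I-I_{\cT_j}C_j,\qquad C_j=(B_{\cT_j}^\T B_{\cT_j})^{-1}B_{\cT_j}^\T B.
\]
If $\cT_j=\emptyset$, then $R_j=I$. The structure is well defined if these inverses exist. By induction, $M_ju\equiv_{\cE_j}u$ for all $u$.

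Let $Z_j$ be the matrix that stacks $G_*$, $G_0,\dots,G_{j-1}$ and $\Phi_0,\dots,\Phi_j$. It has $\Ot(2^j)$ rows. Level $j<L$ stores $Z_jM_j$ and $C_j$. Level $L$ stores $Z_LM_L$ and $M_L$.

\emph{Maintenance.} Level $L$ is built once, in $\Ot(n^\tau)$ operations. For $j<L$, both $B$ and $Z_jM_{j+1}$ consist of rows stored at level $j+1$, and $|\cT_j|<2^{j+1}$. Level $j$ can thus be rebuilt by block multiplication in $\Ot(n2^{j(\tau-1)})$ operations. When $j$ is selected, we rebuild levels $j,\dots,0$. The total cost is $\sum_j(m/2^j)\,\Ot(n2^{j(\tau-1)})=\Ot(n^\tau)$.

\emph{Queries.} Let $\nu$ minimize $\|G_*M_0(f+\nu d)\|_2$, and define $y=M_0(f+\nu d)$. The vector $G_*y$ is available from level $0$. Let $\sigma$ be a number between $2\|G_*y\|_2$ and $4\|G_*y\|_2$, found by repeatedly doubling $\|G_*y\|$ and comparing squares. Given $\epsilon$, let $j\ge0$ be least with $2^j\ge\sigma^2/\epsilon^2$. If $j<L$, return
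\[
 \hat y=\Phi_j^\T\Phi_jy=\Phi_j^\T(\Phi_jM_j)R_{j-1}\cdots R_0(f+\nu d),
\]
which takes $\Ot(n2^j)$ operations. Otherwise return $y=M_LR_{L-1}\cdots R_0(f+\nu d)$ itself, which takes $O(n^2)$ operations.

\emph{Accuracy.} Let $F_j=\operatorname{span}(f,d)+\R^{\cE\setminus\cE_j}$. The matrix $M_{j+1}$ is independent of $G_j$, and $y$ is independent of every $\Phi_j$. So with probability at least $1-\eta$ the stated distortions hold for $G_j$ on $M_{j+1}F_{j+1}$, for $G_*$ on $M_0F_0$, and for each $\Phi_j$ on each $\operatorname{span}(e_i,y)$. We reveal the matrices from level $L$ downwards and assume these events.

First, $C_j$ exists. Suppose $z\in\R^{\cT_j}$ and $Bz=0$. Then $M_{j+1}z=0$, so $z=Av+z'$ with $z'\in\R^{\cE_{j+1}}$. Now $Av$ vanishes outside the admissible set $\cE_j$. Any choice of one row per state gives an invertible submatrix of $A$, so $v=0$. The supports of $z$ and $z'$ are disjoint, so $z=0$.

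Next, $\|M_ju\|_2\le(1+\frac1{2L})^{L-j}|u|_{\cE_j}$ for all $u\in F_j$. This is clear for $j=L$. For $j<L$ we have $u+\R^{\cT_j}\subseteq F_{j+1}$, so the distortion bound gives
\[
 \|M_ju\|_2\le\Bigl(1+\frac1{2L}\Bigr)\min_{z\in\R^{\cT_j}}\|M_{j+1}(u-z)\|_2.
\]
The claim follows by induction, since $\min_z|u-z|_{\cE_{j+1}}=|u|_{\cE_j}$. In particular, $\|M_0u\|_2\le2|u|_{\cE}$ on $F_0$. Since $G_*$ changes norms on $M_0F_0$ by a factor in $[1/2,3/2]$, the bounds on $\sigma$ follow. Finally, on $\operatorname{span}(e_i,y)$ the symmetric form $\Phi_j^\T\Phi_j-I$ has norm at most $2^{-j/2}$. Hence $|\hat y_i-y_i|\le2^{-j/2}\sigma\le\epsilon$.
\end{proof}

\subsection{Sampled value iteration}

The next lemma is the method of Kearns and Singh~\cite{KS}. We need the observation that a nonnegative part of the cost may be arbitrarily large if every state can avoid it.

\begin{lemma}\label{lem:sample}
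Let $\hat s\ge0$ vanish on at least one row outside $\cE$ of every state. Let $\|y\|\le U$ and $0<\epsilon\le U$, with $U/\epsilon\le(2nH)^{O(1)}$. After $O(n^2)$ preprocessing of the system, one can compute $V^{\cE}(\hat s+y)$ to within $\epsilon$ in the maximum norm, with probability at least $1-\eta$, in $\Ot(nH^5U^2/\epsilon^2)$ operations.
\end{lemma}
\begin{proof}
Start from $v=0$ and perform $k=\lceil H\ln(2HU/\epsilon)\rceil$ sweeps of value iteration. In each sweep, replace $q_i^\T v$ by $q_i^\T\one$ times the mean of $v$ over fresh samples from the distribution proportional to $q_i$ (and by $0$ if $q_i=0$). With cumulative sums stored, a sample costs $O(\log 2n)$ operations.

By the assumption on $\hat s$, and since $U+\beta HU=HU$, all iterates and the true value have norm at most $HU$. By Hoeffding's inequality, $O(H^4U^2\epsilon^{-2}\log(2mk/\eta))$ samples per row and sweep make every sampling error at most $\epsilon/(2H)$, with probability at least $1-\eta$. By contraction, the final error is at most $\beta^kHU+\epsilon/2\le\epsilon$.
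\end{proof}

\section{Proof of Theorem~\ref{thm:balance}}\label{app:balance}

Consider an instance of Problem~\ref{prob:balance}. For the analysis only, fix $\lambda^*\in\cJ$, let $\zeta$ be the length of $\cJ$, and let $s^*=S(c+\lambda^*d)$. Call a set of rows \emph{safe} if it equals $\{i:s^*_i>\theta\}$ for some $\theta\ge36H\zeta$. Safe sets are admissible, the empty set is safe, and there are at most $n+1$ safe sets.

Let $\cE$ be safe. By Lemma~\ref{lem:lip}, $\|S(c+\lambda d)-s^*\|\le36H\zeta$ for $\lambda\in\cJ$. So the rows of $\cE$ have positive slack on a neighborhood of $\cJ$, and there the concave function $\phi^{\cE}(\lambda)=b^\T V^{\cE}(c+\lambda d)$ agrees with $\phi$. Hence
\begin{equation}\label{eq:sharp}
 \phi^{\cE}\text{ has slope}>1\text{ to the left of }\cJ\text{ and slope}<-1\text{ to the right of }\cJ.
\end{equation}
Write $s=S^{\cE}(c+\lambda^*d)$. This is $s^*$ with its entries on $\cE$ set to zero.

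The algorithm works in \emph{stages}, each of which enlarges $\cE$. It keeps $\rho+1$ independent copies of the structure of Lemma~\ref{lem:sketch}, numbered $0,\dots,\rho$, all with the same history. Here
\[
 \rho=r_0+r_1\lceil\log_2n\rceil,\qquad r_0=\bigl\lceil\log_2\bigl(1320H^2(n+1)^2\bigr)\bigr\rceil,\qquad r_1=\lceil\log_2(n(n+1))\rceil.
\]
In Lemmas~\ref{lem:start}--\ref{lem:stage} we assume that $\cE$ is safe and that every call to Lemma~\ref{lem:sketch} or~\ref{lem:sample} meets its guarantee. Lemma~\ref{lem:pass} justifies these assumptions.

\subsection{The start of a stage}

Query copy $0$ with $f=c$ to get $\nu_0$ and $\sigma_0$. \emph{Record} the interval $[\nu_0-2H\sigma_0,\nu_0+2H\sigma_0]$. If $\sigma_0=0$, stop. Otherwise put $\delta_0=110H^2\sigma_0$.

\begin{lemma}\label{lem:start}
The recorded interval meets $\cJ$, and $\sigma_0\le12\sqrt n\,\|s\|$. If $\zeta\le\sigma_0$, then $\|s\|\le110H^2\sigma_0$.
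\end{lemma}
\begin{proof}
The bound on $\sigma_0$ holds because $c+\lambda^*d\equiv_{\cE}s$. Write $c+\nu_0d=Av+z+y$ with $z\in\R^{\cE}$ and $\|y\|\le\sigma_0$. Let $\psi(\mu)=b^\T V^{\cE}(\mu d)$. By Lemma~\ref{lem:lip},
\[
 |\phi^{\cE}(\lambda)-b^\T v-\psi(\lambda-\nu_0)|\le H\sigma_0\quad\text{for all }\lambda.
\]
The function $\psi$ is positively homogeneous and $\phi^{\cE}$ is bounded above, so $\psi\le0=\psi(0)$. Thus $\phi^{\cE}(\lambda)\le\phi^{\cE}(\nu_0)+2H\sigma_0$ for all $\lambda$. By~\eqref{eq:sharp}, $\nu_0$ is within $2H\sigma_0$ of $\cJ$. Finally, $c+\lambda^*d\equiv_{\cE}y+(\lambda^*-\nu_0)d$, so Lemma~\ref{lem:lip} gives $\|s\|\le2H(\sigma_0+18(2H\sigma_0+\zeta))$. This is at most $110H^2\sigma_0$ when $\zeta\le\sigma_0$.
\end{proof}

\subsection{Halving the error}

A \emph{refinement} takes a vector $\hat s$ and a number $\delta>0$, and it uses one copy of the structure. Put $\xi=\delta/(440H)$.
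\begin{enumerate}
\item Query with $f=c-\hat s$ and $\epsilon=\xi/(4H)$ to get $\nu,\sigma,\hat y$. Put $u=\sigma+\delta$ and $t=(u/\delta)^2$.
\item For $|\lambda-\nu|\le2Hu$, let $\hat f_\lambda=\hat s+\hat y+(\lambda-\nu)d$. Let $\hat v_\lambda$ be the estimate of $V^{\cE}(\hat f_\lambda)$ given by Lemma~\ref{lem:sample} with $U=37Hu$ and $\epsilon=\xi/4$. It is computed only when needed.
\item Bisect $[\nu-Hu,\nu+Hu]$ until its length is at most $\xi$. At a midpoint $\lambda$, keep the right half if $b^\T\hat v_{\lambda+\xi}\ge b^\T\hat v_{\lambda-\xi}$, and keep the left half otherwise. Let $\hat\lambda$ be the final midpoint.
\item Return $t$ and the vector $\hat s'$ that equals $[\hat f_{\hat\lambda}-A\hat v_{\hat\lambda}-(\delta/4)\one]^+$ outside $\cE$ and $0$ on $\cE$.
\end{enumerate}
Define $\chi(\delta)=\sum_i\min\{s_i/\delta,1\}^2\le n$.

\begin{lemma}\label{lem:refine}
Suppose $0\le\hat s\le s\le\hat s+\delta\one$ and $\zeta\le\xi$. Then $0\le\hat s'\le s\le\hat s'+(\delta/2)\one$ and $1\le t\le2+288\chi(\delta)$. The refinement takes $\Ot(H^9nt)$ operations.
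\end{lemma}
\begin{proof}
Since $f+\lambda^*d\equiv_{\cE}s-\hat s$, we have $\sigma\le12\|s-\hat s\|_2\le12\delta\sqrt{\chi(\delta)}$. This bounds $t$. Lemma~\ref{lem:sample} applies because $\hat s$ vanishes wherever $s$ does and $\|\hat y\|\le u$. In each of its $\Ot(1)$ calls, $U/\epsilon=O(H^2\sqrt t)$. The query costs $\Ot(H^4nt)$. This gives the operation count.

Let $y$ be the vector of Lemma~\ref{lem:sketch}. We first show that $|\lambda^*-\nu|\le Hu$. We have $(\lambda^*-\nu)d\equiv_{\cE}s-\hat s-y$. If $\lambda^*\ne\nu$, then $d\equiv_{\cE}d'$ for some $d'$ with $\|d'\|\le u/|\lambda^*-\nu|$. By Lemma~\ref{lem:lip}, all slopes of $\phi^{\cE}$ lie in an interval of length $2H\|d'\|$. By~\eqref{eq:sharp}, $H\|d'\|\ge1$, which proves the claim.

Next, $c+\lambda d=\hat f_\lambda+Av+z+(y-\hat y)$, where $v$ and $z\in\R^{\cE}$ do not depend on $\lambda$. So at every point that is evaluated,
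\begin{equation}\label{eq:valerr}
 \|V^{\cE}(c+\lambda d)-v-\hat v_\lambda\|\le\xi/2.
\end{equation}
If the right half is kept at $\lambda$, then $\phi^{\cE}(\lambda+\xi)-\phi^{\cE}(\lambda-\xi)\ge-\xi$. By~\eqref{eq:sharp} this forces $\max\cJ>\lambda-\xi$, and so $\lambda^*\ge\lambda-2\xi$. Likewise, $\lambda^*\le\lambda+2\xi$ if the left half is kept. Hence $|\hat\lambda-\lambda^*|\le3\xi$.

By~\eqref{eq:valerr}, outside $\cE$ the vector $\hat f_{\hat\lambda}-A\hat v_{\hat\lambda}$ is within $2\xi$ of $S^{\cE}(c+\hat\lambda d)$. By Lemma~\ref{lem:lip}, the latter is within $2H\cdot18\cdot3\xi$ of $s$. The total error is at most $110H\xi=\delta/4$, and the bounds on $\hat s'$ follow.
\end{proof}

\subsection{The end of a stage}

Start with $\hat s=0$, and let $\delta_r=2^{-r}\delta_0$. For $r=1,\dots,\rho$ do the following.
\begin{enumerate}
\item Refine $(\hat s,\delta_{r-1})$ with copy $r$. Replace $\hat s$ by $\hat s'$, and call the returned number $t_r$.
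\item Find $\theta\in\{\delta_r,2\delta_r,\dots,(n+1)\delta_r\}$ such that no entry of $\hat s$ lies in $(\theta-\delta_r,\theta]$. Let $\cT=\{i:\hat s_i>\theta\}$.
\item If $\max\{t_1,\dots,t_r\}\le900|\cT|$, replace $\cE$ by $\cE\cup\cT$ and end the stage.
\end{enumerate}
The estimate $\hat s$ is discarded at the end of a stage. The next stage depends on the earlier ones only through the history.

\begin{lemma}\label{lem:stage}
If $\sigma_0>2^{\rho+2}\zeta$, then the stage ends with $\cT\ne\emptyset$, and $\cE\cup\cT$ is safe. Apart from maintenance of the structures, it takes $\Ot(H^9n|\cT|)$ operations.
\end{lemma}
\begin{proof}
The hypothesis gives $\zeta\le\sigma_0$ and $440H\zeta\le\delta_\rho$. By Lemmas~\ref{lem:start} and~\ref{lem:refine}, we have $0\le\hat s\le s\le\hat s+\delta_r\one$ after refinement $r$. So $\hat s$ has at most $n$ positive entries, and $\theta$ exists. By the choice of $\theta$, we have exactly $\cT=\{i:s_i>\theta\}$.

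If the stopping test holds, then $\cT\ne\emptyset$ because $t_1\ge1$. Every row of $\cE$ has a larger value of $s^*$ than every row of $\cT$. Hence $\cE\cup\cT=\{i:s^*_i>\theta\}$, and this set is safe because $\theta\ge\delta_\rho$. The test and Lemma~\ref{lem:refine} give the operation count.

It remains to show that the test holds for some $r\le\rho$. Let $k(\theta)=|\{i:s_i>\theta\}|$ and $k_r=k((n+1)\delta_r)$. At step $r$ we have $|\cT|\ge k_r$, and $\chi(\delta)\le k(\delta_r/n)+1$ for all $\delta\ge\delta_r$. If
\begin{equation}\label{eq:plateau}
 k_r\ge1\quad\text{and}\quad k(\delta_r/n)\le2k_r,
\end{equation}
then $\max\{t_1,\dots,t_r\}\le2+288(2k_r+1)\le900|\cT|$. By Lemma~\ref{lem:start}, $\delta_0\le1320H^2\sqrt n\,\|s\|$, so $k_r\ge1$ for $r\ge r_0$. If~\eqref{eq:plateau} fails at such an $r$, then $k_{r+r_1}\ge k(\delta_r/n)>2k_r$. Since $k(\cdot)\le n$, it cannot fail at all of $r_0,r_0+r_1,\dots,\rho$.
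\end{proof}

\subsection{A full pass}

A \emph{pass} draws fresh seeds and runs stages, starting from $\cE=\emptyset$. It halts when $\sigma_0=0$, when a step cannot be carried out, when a stage fails to end within $\rho$ refinements, or when a budget of $\Ot(n^\tau+H^9n^2)$ operations is spent. It outputs $\cE$ and the at most $m+1$ recorded intervals.

\begin{lemma}\label{lem:pass}
For suitable $\eta$ and a suitable budget, the following holds with probability at least $1/2$. Some recorded interval meets $\cJ$ and has length at most $2^{\rho+4}H\zeta$. If $\zeta=0$, the final $\cE$ is the support of $s^*$.
\end{lemma}
\begin{proof}
The history of the pass depends on the seeds, so we take a union bound over histories. At most $(n+1)^L$ histories consist of safe sets. For each of them, imagine running one stage from that history, with the common seeds and with its own independent supply of samples for Lemma~\ref{lem:sample}. If $\sigma_0\le2^{\rho+2}\zeta$, cut this imagined stage short once its interval has been recorded.

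In such a stage, copy $r$ is queried at most once. The query vector depends only on copies $0,\dots,r-1$ and on the samples, so it is independent of the seed of copy $r$. Thus each subroutine call has probability at most $\eta$ of being the first to fail. Each copy also has probability at most $\eta$ of being undefined at this history. There are at most $n_c=\Ot(1)$ such events per history. Take $\eta=1/(4n_c(n+1)^L)$, so that $\log(1/\eta)=O(\log^2(2nH))$. With probability at least $1/2$, no failure occurs for any of these histories.

The real pass visits each history at most once, so it can be coupled with the imagined stages. By Lemma~\ref{lem:stage}, it moves through strictly increasing safe sets until it reaches a stage with $\sigma_0\le2^{\rho+2}\zeta$. The sets $\cT$ are disjoint, so the cost up to that point is $\Ot(H^9n^2)$, plus $\Ot(n^\tau)$ for maintenance. We choose the budget to cover this. By Lemma~\ref{lem:start}, the interval recorded in that stage is as required. If $\zeta=0$, then $\sigma_0=0$ there, the pass halts, and Lemma~\ref{lem:start} gives $s=0$.
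\end{proof}

\subsection{Proof of Theorem~\ref{thm:balance}a}

To compute $V(f)$, add a new state with two rows that have $q_i=0$. Consider Problem~\ref{prob:balance} with cost $f$ on the old rows, costs $2\lambda$ and $-2\lambda$ on the new rows, and $b$ concentrated on the new state. Then $\phi(\lambda)=-2|\lambda|$, so $\zeta=0$. Run a pass, choose a row outside $\cE$ at each state, and evaluate this policy. Check that its value $v$ satisfies $f-Av\ge0$, in which case $v=V(f)$. By Lemma~\ref{lem:pass} this succeeds with probability at least $1/2$. Repeat until it does.

Now take $f=c+\lambda d$, and let $\cE$ be the support of $S(f)$. Compute $v^\pm=V^{\cE}(\pm d)$ in the same way, in the system without the rows $\cE$. For small $\epsilon>0$, the vector $S(f)+\epsilon(\pm d-Av^\pm)$ is nonnegative and has a zero entry at every state. It is therefore the slack at $\lambda\pm\epsilon$, and the value there is $V(f)+\epsilon v^\pm$. This gives the derivatives and the required rows. \qed

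\subsection{Proof of Theorem~\ref{thm:balance}b}

By part a we can decide whether a point lies in $\cJ$, to its left, or to its right. Run a pass, sort the endpoints of the recorded intervals, and do a binary search among them with this test. If no endpoint lies in $\cJ$ and $\cJ$ lies between two consecutive endpoints, bisect between these two for $\rho+\lceil\log_2H\rceil+5$ steps. Return any tested point that lies in $\cJ$. If there is none, start again.

Suppose that the event of Lemma~\ref{lem:pass} occurs and that no endpoint lies in $\cJ$. The interval given by that lemma then contains $\cJ$ in its interior. So $\zeta>0$, and the two consecutive endpoints are at most $2^{\rho+4}H\zeta$ apart. A bisection step that misses $\cJ$ halves an interval that contains $\cJ$, so one of the steps must hit $\cJ$. Each attempt thus succeeds with probability at least $1/2$, and it uses one pass and $\Ot(1)$ calls to part a. \qed

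\section{Proof of Lemma~\ref{lem:chain}}\label{app:chain}

Number the states so that every set in the chain has the form $\cP_k=\{1,\dots,k\}$. By~\eqref{eq:signs}, it suffices to compute the affine functions $\Delta^{\cP_k}_\lambda$ for $k=0,\dots,K$. Each triple can then be checked in $O(K)$ operations from their values and slopes.

Let $A_a=I-\beta P(a)$, $c_a=c(\cdot,a)$ and $M=A_0A_1^{-1}$. For $g=\bar g^{(\cP_k)}$, the invertible matrix $(I-\beta P^{(g)})A_1^{-1}$ consists of the first $k$ rows of $M$ and the last $K-k$ rows of $I$. So all leading principal minors of $M$ are nonzero, and we can compute a triangular factorization $M=\mathsf L\mathsf U$ and the inverses of its factors.

Put $u=c_0-A_0J^{(g)}_\lambda$ and $z=c_1+\lambda\one-A_1J^{(g)}_\lambda$. Then $\Delta^{\cP_k}_\lambda=u-z$, and
\[
 \mathsf L^{-1}u-\mathsf Uz=y,\qquad y:=\mathsf L^{-1}\bigl(c_0-M(c_1+\lambda\one)\bigr).
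\]
The vector $y$ is affine in $\lambda$ and does not depend on $k$. The vector $u$ vanishes on $\cP_k$, and hence so does $\mathsf L^{-1}u$. The vector $z$ vanishes outside $\cP_k$, and hence so does $\mathsf Uz$. Therefore
\[
 \Delta^{\cP_k}_\lambda=\sum_{j>k}y_j\,\mathsf Le_j+\sum_{j\le k}y_j\,\mathsf U^{-1}e_j.
\]
Running sums give these vectors for all $k$ in $O(K^2)$ further operations. \qed

\end{document}
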